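\documentclass[hidelinks,reqno,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\inprod{\langle}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Gaussian Tests from a Single Quadratic Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tan and Vershynin proved that the laws of $\norm{X}$ and $\inprod{X,X'}$ together characterize the standard gaussian distribution. They asked whether a single statistic, such as $\norm{X+tX'}$ or $\inprod{X,X'}$, can replace the two. We study this question for all chi-square statistics $\sum P_{ij}\inprod{X_i,X_j}$, where $X_1,\dots,X_N$ are independent copies of $X$ and $P$ is an orthogonal projection.

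Under an explicit nondegeneracy condition, which holds for almost every $P$, we give a complete answer. The statistic characterizes the gaussian in every dimension if and only if it is a function of the differences of disjoint pairs of sample points. In particular, $\norm{X+tX'}$ does so exactly when $t=-1$. The total sample variance does so exactly when $N=2$, so the multivariate form of the $\chi^2$-conjecture of Kagan, Linnik and Rao fails for every sample size $N\ge3$. We also show that the dot product alone fails in every dimension $n\geq 2$.
\end{abstract}

\section{Introduction}

\subsection{Gaussian tests}
In Non-Gaussian Component Analysis (NGCA), one observes an isotropic random vector $X=(\tilde X,g)\in E\oplus E^\perp$ whose two parts are independent, with $g$ gaussian. The task is to find $E$. The Reweighted PCA algorithm of Tan and Vershynin \cite{TV} rests on a characterization theorem: if $\norm X$ and $\inprod{X,X'}$ have the same laws as they do for a standard gaussian vector, then $X$ is standard gaussian. Here $X'$ is an independent copy of $X$.

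Each of the two statistics contributes one matrix to the algorithm. In \cite[Section 6.1]{TV} it is asked whether the single matrix built from $\norm{X+tX'}$ suffices for some $t$, in particular for $t=-1$. It is also asked whether $\inprod{X,X'}$ alone characterizes the gaussian. Both are instances of a basic question: when does the law of one quadratic statistic determine a distribution on $\R^n$?

Let $N\ge2$, and let $P\neq0$ be an $N\times N$ orthogonal projection of rank $k$. For $x_1,\dots,x_N\in\R^n$, put
\[
Q(x_1,\dots,x_N)=\sum_{i,j=1}^N P_{ij}\inprod{x_i,x_j}.
\]
On a standard gaussian sample, $Q$ has the law $\chi^2_{nk}$. Examples are $\norm{x_1+tx_2}^2/(1+t^2)$, the total sample variance $\sum_i\norm{x_i-\bar x}^2$, and the residual sum of squares in any linear model.

\begin{definition}[Gaussian test]
The statistic $Q$ is a \emph{gaussian test in dimension $n$} if the following holds. Whenever $X_1,\dots,X_N$ are independent copies of a random vector $X$ in $\R^n$ and $Q(X_1,\dots,X_N)\sim\chi^2_{nk}$, the vector $X$ is a translate of a standard gaussian vector.
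\end{definition}

\subsection{Previous work on gaussian tests}
For $n=1$, the assertion that the sample variance is a gaussian test is the $\chi^2$-conjecture of Kagan, Linnik and Rao \cite[p.~466]{KLR}. The case $N=2$ follows from Cram\'er's decomposition theorem \cite{Cramer}. Ruben proved the conjecture for symmetric laws \cite{Ruben74}, and also when the hypothesis is assumed for two different sample sizes \cite{Ruben75}; see also Bondesson \cite{Bondesson}. Golikova and Kruglov \cite{GK} proved it for infinitely divisible laws. Ejsmont and Lehner \cite{EL} survey the problem and solve its analogue in free probability.

For $n\geq2$, even the case $N=2$ needs a new argument, since the law of $\norm{X-X'}$ records only the spherical averages of the law of $X-X'$. Boutin, King and Walther \cite{BKW} showed that this law identifies a generic finite mixture of standard gaussians among such mixtures. In our problem the competing distribution is arbitrary.

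\subsection{Our tools in other contexts}
Our positive result uses the Phragm\'en--Lindel\"of argument from Hardy's uncertainty principle \cite{Hardy}. The counterexamples use finite sets with many solutions of a real linear system. Such sets are familiar in additive combinatorics (see \cite{LR}), as is their amplification by digit expansions. We also use the elimination argument behind the Darmois--Skitovich theorem (see \cite{KLR}). Covariance matrices of pairwise differences with gaussian weights were proposed for data analysis by Caussinus and Ruiz \cite{CR}.

\section{Main results}\label{sec:main}

Let $L\subset\R^N$ be the range of $P$. For $I\subset[N]$, let $d(I)$ be the dimension of the space of vectors in $L$ that vanish outside $I$.

\begin{definition}
The projection $P$ is \emph{paired} if $[N]$ can be split into pairs $\{i,i'\}$ such that the columns $i$ and $i'$ of $P$ are negatives of each other. Equivalently, $Q$ depends only on the differences $x_i-x_{i'}$. The projection $P$ is \emph{spread} if
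\begin{equation}\label{eq:spread}
\frac{d(I)}{\abs I}<\frac kN\qquad\text{for every nonempty proper subset } I\subset[N].
\end{equation}
\end{definition}

Condition \eqref{eq:spread} says that no part of the sample carries its full share of the degrees of freedom by itself. It holds for almost every projection of a given rank $k<N$. It also holds for every projection with no zero entries that has rank one or constant diagonal (Lemma \ref{lem:spread}).

\begin{theorem}[Classification of gaussian tests]\label{thm:main}\leavevmode
\begin{enumerate}[nosep]
\item[a)] If $P$ is paired, then $Q$ is a gaussian test in every dimension.
\item[b)] If $P$ is spread and not paired, then for every $n\ge n_0(P)$ there is a non-gaussian random vector $X$ in $\R^n$ such that
\[
\E X=0,\qquad \E XX^T=I_n,\qquad Q(X_1,\dots,X_N)\sim\chi^2_{nk}.
\]
The density of $X$ lies between two positive multiples of the standard gaussian density.
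\end{enumerate}
\end{theorem}

Part b) is the main work of the paper. The equality of laws there is exact, so no number of observations of $Q$ can distinguish $X$ from a gaussian vector. The following special cases are read off from the entries of $P$.

\begin{corollary}\leavevmode
\begin{enumerate}[nosep]
\item[a)] For nonzero reals $t_1,\dots,t_N$, the statistic $\norm{\sum t_iX_i}^2/\sum t_i^2$ is a gaussian test in every dimension if and only if the $t_i$ split into pairs of opposite numbers. In particular, $\norm{X+tX'}$ characterizes the gaussian in every dimension if and only if $t=-1$.
\item[b)] The statistic $\sum_{i\le N}\norm{X_i-\bar X}^2$ is a gaussian test in every dimension if and only if $N=2$.
\item[c)] The interaction sum of squares in an $a\times b$ table, with $a,b\ge2$, is a gaussian test in every dimension if and only if $a=2$ or $b=2$.
\end{enumerate}
\end{corollary}

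(The value $t=0$ gives the norm alone, which already fails in dimension one.)

Part a) of the theorem also answers the algorithmic question. Recall from \cite{TV} the matrix
\[
\Phi_{Y,\alpha}=\frac{\E e^{-\alpha\norm Y^2}YY^T}{\E e^{-\alpha\norm Y^2}},
\]
which equals $(2\alpha+1)^{-1}I_n$ when $Y$ is standard gaussian.

\begin{corollary}[Reweighted PCA with one matrix]\label{cor:pca}
Let $X=(\tilde X,g)$ follow the isotropic NGCA model with $\tilde X$ non-gaussian, and let $Y=(X-X')/\sqrt2$. For all $\alpha>0$ outside a discrete subset of $(0,\infty)$, the matrix $\Phi_{Y,\alpha}$ has an eigenvalue different from $(2\alpha+1)^{-1}$. The eigenspace of each such eigenvalue is contained in $E$.
\end{corollary}

The dot product is not a chi-square statistic, and we treat it by an explicit example.

\begin{theorem}[The dot product is not a test]\label{thm:dot}
For every $n\ge2$ there is a centered, isotropic, non-gaussian random vector $X$ in $\R^n$ such that $\inprod{X,X'}$ has the same law as $\inprod{g,g'}$.
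\end{theorem}

\subsection{Organization of paper and notation}
Section \ref{sec:positive} proves Theorem \ref{thm:main}a) and Corollary \ref{cor:pca}. Section \ref{sec:converse} reduces Theorem \ref{thm:main}b) to two propositions, which are proved in Sections \ref{sec:high} and \ref{sec:low}. The appendices contain the proofs of Theorem \ref{thm:dot} and of three elementary lemmas.

We write $g,g'$ for independent standard gaussian vectors and $e_1,e_2,\dots$ for the standard basis. Choose $v_1,\dots,v_N\in\R^k$ with $P_{ij}=\inprod{v_i,v_j}$, and put $p_i=P_{ii}$. Then
\[
\sum_i v_iv_i^T=I_k,\qquad L=\{(\inprod{z,v_i})_i: z\in\R^k\},\qquad Q(x)=\Big\|\sum_i x_i\otimes v_i\Big\|^2 .
\]
Let $Q^\perp(x)=\sum_i\norm{x_i}^2-Q(x)$ be the form associated with $I-P$. Both $Q$ and $Q^\perp$ are additive over orthogonal decompositions of $\R^n$. A tuple $x=(x_1,\dots,x_N)$ is \emph{resonant} if $Q^\perp(x)=0$. This means that in each coordinate of $\R^n$, its $N$ entries form a vector of $L$. The reflection of a measure $\rho$ through the origin is denoted by $\check\rho$.

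\section{Proof of the test for paired statistics}\label{sec:positive}

The norm alone does characterize the gaussian if the characteristic function is nonnegative.

\begin{lemma}\label{lem:hardy}
Let $W$ be a random vector in $\R^d$ with a nonnegative characteristic function. If $\norm W^2\sim\chi^2_d$, then $W$ is standard gaussian.
\end{lemma}

\begin{proof}
For $\theta\in S^{d-1}$ and $\zeta\in\mathbb C$, put $G(\zeta,\theta)=e^{-\zeta^2/2}\,\E e^{\zeta\inprod{\theta,W}}$. This is entire in $\zeta$. Its average over $\theta$ depends only on the law of $\norm W$, so $\int G(\zeta,\theta)\,d\theta=1$ for all $\zeta$. Moreover $G\ge0$ when $\zeta$ is real or purely imaginary, and $\abs{G(x+\ii y,\theta)}\le e^{y^2/2}G(x,\theta)$.

Fix a continuous function $\psi$ on the sphere with $\abs\psi\le1$, and let $H(\zeta)=\int G(\zeta,\theta)\psi(\theta)\,d\theta$. Then $\abs H\le1$ on both axes, and $\abs{H(x+\ii y)}\le e^{y^2/2}$ everywhere.

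For $\epsilon>0$, consider $H(\zeta)e^{\ii\epsilon\zeta^2}$ in the first quadrant. Its modulus is $\abs He^{-2\epsilon xy}$, which is at most $1$ on the imaginary axis and in the sector $0\le y\le4\epsilon x$. The remaining sector has opening less than $\pi/2$, and the function has order at most $2$. By the Phragm\'en--Lindel\"of principle, the bound holds there too. Letting $\epsilon\to0$ gives $\abs H\le1$ in the quadrant. The other three quadrants are treated in the same way.

By Liouville's theorem, $H\equiv H(0)=\int\psi$. As $\psi$ was arbitrary, $G\equiv1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}a)]
The vector $W=\sum_iX_i\otimes v_i\in\R^{nk}$ is a sum of independent vectors $(X_i-X_{i'})\otimes v_i$, each of which has a nonnegative characteristic function. Since $\norm W^2=Q$, Lemma \ref{lem:hardy} shows that $W$ is standard gaussian. Cram\'er's theorem states that independent summands of a normal variable are normal. Applied to the marginals of $W$, it shows that $X$ is gaussian. Finally, $I_{nk}=\operatorname{Cov}(W)=\operatorname{Cov}(X)\otimes I_k$.
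\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pca}]
Let $\tilde Y$ be the component of $Y$ in $E$. By independence, $\Phi_{Y,\alpha}$ is block diagonal, with blocks $\Phi_{\tilde Y,\alpha}$ and $(2\alpha+1)^{-1}I$. The trace of the first block is $-\frac{d}{d\alpha}\log\E e^{-\alpha\norm{\tilde Y}^2}$ (see \cite[Lemmas 4.1 and 4.2]{TV}), which is analytic on $(0,\infty)$. Suppose it equals $(2\alpha+1)^{-1}\dim E$ on a set with an accumulation point in $(0,\infty)$. Then it does so identically, and hence $\norm{\tilde Y}^2\sim\chi^2_{\dim E}$. This contradicts Theorem \ref{thm:main}a).
\end{proof}

\section{Proof of the converse}\label{sec:converse}

In Sections \ref{sec:converse}--\ref{sec:low}, $P$ is spread and not paired. By Lemma \ref{lem:spread}, all $p_i$ are positive and $P$ is \emph{irreducible}, that is, not block diagonal for any nontrivial partition of $[N]$.

We describe $X$ by the Fourier transform of its density relative to the gaussian. A complex measure $\mu$ on $\R^n$ is \emph{Hermitian} if $\check\mu=\bar\mu$. It is \emph{flat} if all its moments of orders one and two vanish. It is \emph{admissible} if it is Hermitian and flat, $\int e^{\norm\xi^2/2}\,d\abs\mu<\infty$, and the bounded real function
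\[
f_\mu(x)=\int e^{\ii\inprod{\xi,x}+\norm\xi^2/2}\,d\mu(\xi)
\]
has a positive infimum. A flat Hermitian measure with $\int e^{\norm\xi^2/2}\,d\abs{\mu-\delta_0}<1$ is admissible, and so is a tensor product of admissible measures.

Let $T(\mu)$ be the image of $\mu^{\otimes N}$ under $Q$. For Hermitian $\mu$ it is a real measure on $[0,\infty)$. Additivity of $Q$ gives
\begin{equation}\label{eq:product}
T(\mu\otimes\mu')=T(\mu)*T(\mu').
\end{equation}

\begin{lemma}\label{lem:dictionary}
Let $\mu$ be admissible, and let $X$ have density $f_\mu/\mu(\R^n)$ with respect to the standard gaussian measure. Then $X$ is centered and isotropic. If $T(\mu)=\delta_0$, then $Q(X_1,\dots,X_N)\sim\chi^2_{nk}$.
\end{lemma}

\begin{proof}
Fubini's theorem and gaussian integration give $\E f_\mu(g)=\mu(\R^n)$, as well as
\begin{align}
\E e^{\inprod{z,X}}&=\frac{e^{\norm z^2/2}}{\mu(\R^n)}\int e^{\ii\inprod{\xi,z}}\,d\mu(\xi),\label{eq:mgf}\\
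\E e^{-\alpha Q(X_1,\dots,X_N)}&=\frac{(1+2\alpha)^{-nk/2}}{\mu(\R^n)^N}\int e^{\alpha q/(1+2\alpha)}\,dT(\mu)(q)\qquad(\alpha\ge0).\nonumber
\end{align}
The first formula and flatness give the first claim. The second formula gives the second claim, since $T(\mu)$ has total mass $\mu(\R^n)^N$.
\end{proof}

We will solve $T(\mu)=\delta_0$ by a fixed point argument. For a parameter $s\ge2$, let $\Y$ be the Banach space of real measures $y$ on $[0,\infty)$ with
\[
\norm y_\Y=\sup_{j=0,1,2,\dots}(1+j)^s\int_{[j,j+1)}e^q\,d\abs y(q)<\infty .
\]
The convolution of the sequence $(1+j)^{-s}$ with itself is at most a constant multiple of that sequence. Hence $\norm{y*y'}_\Y\le C_s\norm y_\Y\norm{y'}_\Y$. We define $\exp$ and $\log$ in $\Y$ by convolution power series.

Let $U$ be the closed unit ball of $\Y$. For a map $R\colon U\to\Y$, let $\norm R_\Lip$ be the sum of its supremum norm and its Lipschitz constant. This norm satisfies the same convolution inequality. Finally, let $y_*$ be Lebesgue measure on $[0,1]$.

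The next two propositions allow us to prescribe $T(\mu)$ approximately, first far from the origin and then on a bounded interval. In both, the dimension of the underlying space does not depend on $w$.

\begin{proposition}[Large values]\label{prop:high}
There is $s\ge2$ with the following property. For every $\kappa\in(0,1]$ there are an integer $j_0$ and admissible measures $\mu_1(w)$, $w\in U$, such that
\[
T(\mu_1(w))=\delta_0+\kappa\big(w|_{[j_0,\infty)}+R(w)\big),\qquad\norm R_\Lip\le\tfrac18 .
\]
\end{proposition}

\begin{proposition}[Bounded values]\label{prop:low}
For all $s\geq2$ and $\kappa,j_0,\eta>0$, there are admissible measures $\mu_2(w)$ and real numbers $c(w)$, $w\in U$, such that
\[
T(\mu_2(w))=\exp\big(\kappa w|_{[0,j_0)}+R(w)+c(w)y_*\big),\qquad\norm R_\Lip\le\eta .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}b)]
Take $s$ from Proposition \ref{prop:high}. Choose $\kappa$ small enough in terms of $C_s$ that the logarithmic series gives
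\[
\log T(\mu_1(w))=\kappa\big(w|_{[j_0,\infty)}+R_1(w)\big),\qquad\norm{R_1}_\Lip\le\tfrac14 .
\]
Apply Proposition \ref{prop:low} with these $\kappa$ and $j_0$ and with $\eta=\kappa/4$. Write its error as $\kappa R_2$.

To force non-gaussianness, we add one more coordinate. On $\R$, let
\[
\mu_3=\delta_0+\ii\epsilon\,(2\delta_1-2\delta_{-1}-\delta_2+\delta_{-2}).
\]
For small $\epsilon>0$ this measure is admissible, and $\log T(\mu_3)=\kappa R_3$ with $\norm{R_3}_\Y\le1/4$.

The map $w\mapsto-R_1(w)-R_2(w)-R_3$ is a contraction of $U$ into itself. Let $w$ be its fixed point, and put $\mu=\mu_1(w)\otimes\mu_2(w)\otimes\mu_3$. By \eqref{eq:product}, $T(\mu)=\exp(cy_*)$ with $c=c(w)$. The first moment of the right side is $ce^c/2$. The first moment of the left side is $\int Q\,d\mu^{\otimes N}$, which vanishes by flatness. So $c=0$ and $T(\mu)=\delta_0$.

Lemma \ref{lem:dictionary} now produces $X$. By \eqref{eq:mgf}, its last coordinate has a nonzero third moment, so $X$ is not gaussian. Appending independent gaussian coordinates gives examples in all larger dimensions.
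\end{proof}

\section{Proof of the proposition on large values}\label{sec:high}

The derivative of $T$ at $\delta_0$ is too weak for our purpose. It sends an atom at $\xi$ to atoms at the points $p_i\norm\xi^2$. Since $p_i<1$, inverting it loses an exponential factor.

We use the terms of degree $N$ instead. For each interval $[j,j+1)$ we build a few small measures, called packets, whose resonant $N$-tuples deposit the required mass in that interval. Averaging over phases removes most other tuples of degree $N$. The ones that survive consist of opposite pairs. Because $P$ is not paired, these land at a different scale, where the concavity of $s\log q$ makes them small in $\Y$.

The construction has three ingredients. The first separates the tuples we want from the tuples of opposite pairs.

\begin{lemma}[A generic direction]\label{lem:theta}
There is a unit vector $\theta\in L$ with no zero coordinate such that:
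\begin{enumerate}[nosep]
\item[a)] if $\pi$ is a permutation and $(\theta_{\pi(i)})_i\in L$, then $p_{\pi(i)}=p_i$ for all $i$;
\item[b)] if the coordinates of $\theta'\in L$ can be split into pairs, each of the form $(\theta_l,-\theta_l)$ for some $l$, then $\norm{\theta'}\ne1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the finitely many $N\times N$ matrices $M$ whose rows are of the form $\pm e_l$. The conditions $M\theta\in L$ and $\norm{M\theta}=\norm\theta$ define a proper algebraic cone in $L$, unless $M$ maps $L$ isometrically onto $L$. Choose $\theta$ outside all these proper cones and outside the coordinate hyperplanes.

In a), the permutation matrix then preserves $L$, and so it commutes with $P$. If b) failed, then $L=ML$ for some $M$ whose rows split into opposite pairs. This would make $P$ paired.
\end{proof}

The second ingredient makes the terms of degree $N$ dominate those of lower degree. It relies on \eqref{eq:spread}.

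\begin{lemma}[Sets with many resonances]\label{lem:sets}
For every $A>0$ there are integers $D,B\ge2$ and constants $C,c>0$ with the following property. For each $m\ge1$ there are finite symmetric sets $S_1,\dots,S_N\subset\R^D$ such that, for $B^{8m}\le j<B^{8m+8}$ and $S=\{0\}\cup\bigcup_lS_l$:
\begin{enumerate}[nosep]
\item[a)] $\abs{S_l}\le j^C$, and all points of $S_l$ have the same squared norm $b_l\le Cj^{1/2}$;
\item[b)] every non-resonant tuple in $S^N$ has $Q^\perp\ge cj^{1/4}$;
\item[c)] the number $Z$ of resonant tuples in $S_1\times\dots\times S_N$ is positive, and no product $S_{l_1}\times\dots\times S_{l_N}$ contains more;
\item[d)] if $I\subset[N]$ is nonempty and proper, then at most $CZ^{\abs I/N}j^{-A}$ resonant tuples in $S^N$ vanish outside $I$.
\end{enumerate}
\end{lemma}

The third ingredient keeps infinitely many packets apart in a fixed dimension.

\begin{lemma}[Separated directions]\label{lem:directions}
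There are $D'$, $C$ and unit vectors $u_1,u_2,\ldots\in\R^{D'}$ with the following property. For every $h$ and every set of at most $N-1$ indices $h'\ne h$, there is a vector $z$ with $\inprod{z,u_h}=1$, $\inprod{z,u_{h'}}=0$ for all these $h'$, and $\norm z\le Ch^{1/16}$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:high}.

\begin{proof}[Proof of Proposition \ref{prop:high}]
We will choose $s$ in Step 5, in terms of $P$ and $\theta$ only. Apply Lemma \ref{lem:sets} with $A=s+2$. The constants $C,c$ below may depend on $P$ and $s$, but not on $j$, $j_0$ or $w$. We always assume that $j_0$ is large.

\emph{Step 1: The packets.} Fix $j\ge j_0$ and take the corresponding sets $S_l$. Put $j'=j-\sum_lb_l\ge j/2$. For each permutation $\pi$ with $(\theta_{\pi(i)})_i\in L$, count the resonant tuples in $\prod_iS_{\pi(i)}$. Let $Z'\ge Z$ be the sum of these counts. Let $\Omega$ be the group of $N$-tuples of $(2N+1)$-th roots of unity with product $1$. Define
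\begin{equation}\label{eq:amplitudes}
c_l=\Big(\frac{\kappa(1+j)^{-s}}{2\abs\Omega Z'}\Big)^{1/N}e^{s(1/N-\theta_l^2)}\le CZ^{-1/N}.
\end{equation}

Let $\sigma_1$ be the real measure on $[0,p_1^{-1/2})$ for which the image of $e^{-(1-p_1)t^2}\,d\sigma_1(t)$ under $t\mapsto j+p_1t^2$ is $(1+j)^se^q\,w|_{[j,j+1)}$. It is linear in $w$, and its total variation is at most $e^{1/p_1}\norm w_\Y$. Let $\sigma_l=\delta_0$ for $l\ge2$. On $\R\times\R^D\times\R$, define
\[
\rho_l=c_l\;\delta_{\sqrt{j'}\theta_l}\otimes\sum_{\eta\in S_l}\delta_\eta\otimes\sigma_l,
\qquad
\nu_{j,\omega}=e^{-\norm x^2}\sum_{l=1}^N(\omega_l\rho_l+\bar\omega_l\check\rho_l)\quad(\omega\in\Omega).
\]
The measure $\nu_{j,\omega}$ is Hermitian and supported in $cj\le\norm x^2\le Cj$. It satisfies $\int e^{\norm x^2}d\abs{\nu_{j,\omega}}\le Cj^C$.

To make it flat, add $-6$ times its image under $x\mapsto x/2$ and $8$ times its image under $x\mapsto x/4$. Call the result the \emph{packet} $\tilde\nu_{j,\omega}$. The two added copies are negligible:
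\begin{equation}\label{eq:copies}
\int e^{\norm x^2}\,d\abs{\tilde\nu_{j,\omega}-\nu_{j,\omega}}\le Cj^Ce^{-cj}.
\end{equation}

Number the packets $h=1,2,\dots$ in order of increasing $j$. Write $j_h$ for the level of packet $h$, so that $h\le\abs\Omega j_h$. Move packet $h$ into $\R^{D+2}\otimes\R^{D'}$ by the isometry $x\mapsto x\otimes u_h$. Let $\mu_1(w)$ be $\delta_0$ plus the sum of all the packets. Then
\[
\int e^{\norm\xi^2/2}\,d\abs{\mu_1(w)-\delta_0}\le\sum_{j\ge j_0}Cj^Ce^{-cj}<1,
\]
so $\mu_1(w)$ is admissible.

Expand $\mu_1(w)^{\otimes N}$ by assigning to each of the $N$ slots either $\delta_0$ or a packet. If every slot gets $\delta_0$, the contribution to $T$ is $\delta_0$. If every slot gets the same packet, we call the term \emph{pure}. All other terms are \emph{mixed}. The \emph{weighted mass} of a contribution $y$ is $\int e^q\,d\abs y$. We estimate it using
\[
e^{Q(\xi)}=e^{-Q^\perp(\xi)}\prod_ie^{\norm{\xi_i}^2}.
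\]

\emph{Step 2: Mixed terms.} In a mixed term, each packet $h$ that is used occupies a nonempty proper set $I_h$ of slots. Write $\xi=\sum_hx^h\otimes u_h$, where the tuple $x^h$ vanishes outside $I_h$. Contracting with the vector $z$ from Lemma \ref{lem:directions} gives $Q^\perp(x^h)\le Cj_h^{1/8}Q^\perp(\xi)$. At most $N$ packets are used, so
\[
Q^\perp(\xi)\ge c\sum_hj_h^{-1/8}Q^\perp(x^h).
\]
The weighted mass of the term is therefore at most the product over $h$ of
\[
\int\exp\big(-cj_h^{-1/8}Q^\perp(x^h)\big)\prod_{i\in I_h}e^{\norm{x_i}^2}\,d\abs{\tilde\nu_h}(x_i).
\]

Each such factor is at most $Cj_h^{-A}$. Indeed, tuples that use an added copy are controlled by \eqref{eq:copies}. Among the others, those with a non-resonant $\R^D$-component contribute at most $Cj_h^C\exp(-cj_h^{1/8})$, by Lemma \ref{lem:sets}b). The rest contribute at most $Cj_h^{-A}$, by Lemma \ref{lem:sets}d) and \eqref{eq:amplitudes}.

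The term is supported in $[0,C\max_hj_h]$, so its norm in $\Y$ is at most $C\prod_hj_h^{s-A}=C\prod_hj_h^{-2}$. The sum over all mixed terms has norm at most $C/j_0$.

\emph{Step 3: Averaging the pure terms.} In a pure term of level $j$, discard the tuples that use an added copy. Discard also those whose component in the first two factors $\R\times\R^D$ is non-resonant. These have $Q^\perp\ge cj^{1/4}$, by Lemma \ref{lem:sets}b) and because there are only finitely many vectors with coordinates $\pm\theta_l$. The discarded parts have total norm at most
\[
\sum_{j\ge j_0}Cj^C\exp(-cj^{1/4})\le C/j_0 .
\]

Expand what remains according to the \emph{pattern}, that is, the choice of one of the measures $\rho_l,\check\rho_l$ in each slot. Let $z_l$ be the number of occurrences of $\rho_l$ minus the number of occurrences of $\check\rho_l$. The contribution of a pattern depends on $\omega$ only through the factor $\prod_l\omega_l^{z_l}$. The sum of this factor over $\Omega$ is $\abs\Omega$ if all $z_l$ are congruent modulo $2N+1$, and is zero otherwise. Since $\sum_l\abs{z_l}\le N$, only the patterns with $z=\pm(1,\dots,1)$ or $z=0$ survive.

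\emph{Step 4: The main term.} If $z=(1,\dots,1)$, then slot $i$ holds $\rho_{\pi(i)}$ for a permutation $\pi$ with $(\theta_{\pi(i)})_i\in L$. By Lemma \ref{lem:theta}a), the slot holding $\rho_1$ has diagonal entry $p_1$. If $t$ is the last coordinate of the point in that slot, then
\[
Q=j'+\sum_lb_l+p_1t^2=j+p_1t^2,\qquad Q^\perp=(1-p_1)t^2 .
\]
The patterns with $z=-(1,\dots,1)$ give the same contribution. By \eqref{eq:amplitudes}, $2\abs\Omega Z'\prod_lc_l=\kappa(1+j)^{-s}$. By the choice of $\sigma_1$, these patterns together contribute exactly $\kappa w|_{[j,j+1)}$. Summing over $j$ gives $\kappa w|_{[j_0,\infty)}$.

\emph{Step 5: Opposite pairs.} Fix a pattern with $z=0$. Its first coordinates form a vector $\sqrt{j'}\theta'$, and we may assume $\theta'\in L$, since otherwise it has been discarded. By Lemma \ref{lem:theta}b), $\beta=\norm{\theta'}^2$ is positive and different from $1$.

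The sets $S_l$ are symmetric, so Lemma \ref{lem:sets}c) allows at most $Z$ resonant choices in $\R^D$. By \eqref{eq:amplitudes}, the weighted mass at level $j$, summed over $\omega$, is at most
\[
\kappa\,e^{N/p_1}(1+j)^{-s}e^{s(1-\beta)}.
\]
This mass lies in the interval $\beta j+b+[0,N/p_1]$. Here $b$ is a linear combination of the $b_l$ that depends only on the pattern and on $m$, and $\abs b\le Cj^{1/2}$.

Suppose that level $j$ contributes to an interval $[a,a+1)$. Then $(1+a)/(1+j)\to\beta$ uniformly as $j_0\to\infty$. For large $j_0$ it follows that $(1+a)^s\le2\beta^s(1+j)^s$, and that the contributing levels involve at most two values of $m$. For each value of $m$ there are at most $1+2(1+N/p_1)/\beta$ contributing levels.

There are at most $(2N)^N$ patterns. So the patterns with $z=0$ have total norm at most
\[
\kappa\,C_0\max_\beta\big(\beta e^{1-\beta}\big)^s,
\]
where $C_0$ and the finite set of values $\beta$ depend only on $P$ and $\theta$. Since $\beta e^{1-\beta}<1$ for $\beta\ne1$, we can choose $s$ so that this is at most $\kappa/(16(N+1))$.

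\emph{Step 6: Conclusion.} The parameter $w$ enters each error term only through at most $N$ factors $\sigma_1$, each linear in $w$. We estimated these factors by their total variation. Replacing them one at a time shows that the same bounds, multiplied by $N$, hold for the Lipschitz constants. Thus
\[
\norm R_\Lip\le\frac1{16}+\frac C{\kappa j_0},
\]
and it remains to take $j_0$ large.
\end{proof}

\section{Proof of the proposition on bounded values}\label{sec:low}

On a bounded interval we can afford large constants, because a perturbation can be divided among many independent blocks of coordinates. If the diagonal of $P$ is constant, the derivative of $T$ at $\delta_0$ is a single dilation and is easy to invert. In general it is a sum of different dilations, and we need the higher derivatives as well.

A \emph{family} is a map $w\mapsto\nu(w)$ from $U$ to the measures on a fixed compact subset of a Euclidean space which is Lipschitz in total variation. A Lipschitz map $\Xi\colon U\to\Y$ is \emph{attainable} if for every $\eta>0$ there are admissible measures $\mu(w)$ on a fixed space and real numbers $c(w)$ such that
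\[
T(\mu(w))=\exp\big(\Xi(w)+R(w)+c(w)y_*\big),\qquad\norm R_\Lip\le\eta .
\]
Sums of attainable maps are attainable by \eqref{eq:product}, and so are their limits in $\norm\cdot_\Lip$. We must show that $w\mapsto\kappa w|_{[0,j_0)}$ is attainable.

Let $\Lambda_r(\nu_1,\dots,\nu_r)$ be the coefficient of $\epsilon_1\cdots\epsilon_r$ in $\log T(\delta_0+\sum_a\epsilon_a\nu_a)$. By the moment--cumulant formula, it is the integral against $\nu_1\otimes\dots\otimes\nu_r$ of
\begin{equation}\label{eq:cumulant}
\begin{gathered}
\lambda(x_1,\dots,x_r)=\sum_{\mathcal P,\pi}(-1)^{\abs{\mathcal P}-1}(\abs{\mathcal P}-1)!\;\delta_{q(\mathcal P,\pi)},\\
q(\mathcal P,\pi)=\sum_{J\in\mathcal P}\Big\|\sum_{a\in J}x_a\otimes v_{\pi(a)}\Big\|^2 .
\end{gathered}
\end{equation}
Here $\mathcal P$ runs over the partitions of $[r]$, and $\pi\colon[r]\to[N]$ runs over the maps that are injective on each block of $\mathcal P$.

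\begin{lemma}\label{lem:attain}
If $\rho_1,\dots,\rho_r$ are flat real families on the same space, then $\Lambda_r(\rho_1,\dots,\rho_r)$ is attainable.
\end{lemma}

\begin{proof}
Write $\Lambda_r(\nu)=\Lambda_r(\nu,\dots,\nu)$. We first show, by induction on $r$, that every real multiple of $\Lambda_r(\nu)$ is attainable for every flat Hermitian family $\nu$. For a large integer $M$, the $M$-th tensor power of $\delta_0+M^{-1/r}\nu$ is admissible. Its image under $T$ is the exponential of
\[
\sum_{a=1}^{r}\frac{M^{1-a/r}}{a!}\Lambda_a(\nu)+O(M^{-1/r}),
\]
with the error measured in $\norm\cdot_\Lip$. The terms with $a<r$ can be cancelled by the induction hypothesis. So $\Lambda_r(\nu)/r!$ is attainable. Multiplying $\nu$ by constants gives all positive multiples of $\Lambda_r(\nu)$, and all real multiples if $r=1$. Dilating $\nu$ gives $\tau_b\Lambda_r(\nu)$ for every $b>0$, where $\tau_b$ denotes the image under $q\mapsto bq$.

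For negative multiples, let $\nu'$ be the symmetric real family on $\R$ whose image under $x\mapsto p_1x^2$ is $-\Lambda_r(\nu)$. Flatness of $\nu$ makes the first moment of $T(\delta_0+\epsilon\nu)$ vanish. The same then holds for its logarithm and for $\Lambda_r(\nu)$, so $\nu'$ is flat. Since $\Lambda_1(\nu')=-\sum_i\tau_{p_i/p_1}\Lambda_r(\nu)$, we get
\[
-\Lambda_r(\nu)=\Lambda_1(\nu')+\sum_{i\ge2}\tau_{p_i/p_1}\Lambda_r(\nu),
\]
which is attainable. This completes the induction.

By polarization, all real multiples of $\Lambda_r(\nu_1,\dots,\nu_r)$ are attainable for flat Hermitian families $\nu_a$. Take $\nu_a=\omega_a\rho_a+\bar\omega_a\check\rho_a$, multiply by $\operatorname{Re}(\omega_1\cdots\omega_r)$, and average over all $\omega_a\in\{\pm1,\pm\ii\}$. The result is
\[
\tfrac12\Lambda_r(\rho_1,\dots,\rho_r)+\tfrac12\Lambda_r(\check\rho_1,\dots,\check\rho_r)=\Lambda_r(\rho_1,\dots,\rho_r).\qedhere
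\]
\end{proof}

A \emph{kernel} on a compact interval in $[0,\infty)$ is a measurable map $q\mapsto K_q$ into the real measures on $[0,\infty)$, with uniformly bounded supports and total variations. It is \emph{good} if $\int K_q\,dy(q)$ is attainable for every real family $y$ on the interval. Good kernels form a linear space, and a kernel that is a uniform limit in $\Y$ of good kernels is good. Our goal is the kernel $K_q=\delta_q$. We begin with absolutely continuous kernels.

\begin{lemma}\label{lem:ac}
A kernel that is continuous as a map into $L^1(0,\infty)$ is good.
\end{lemma}

\begin{proof}
Let $V$ be the span of all $\Lambda_r(\rho_1,\dots,\rho_r)$, where the $\rho_a$ are flat real measures on $\R^{2N}$ with smooth, compactly supported densities. Each $q(\mathcal P,\pi)$ is a nonzero quadratic form, so the elements of $V$ are absolutely continuous. Step kernels with values in $V+\R y_*$ are good by Lemma \ref{lem:attain}. It therefore suffices to show that $V+\R y_*$ is dense in $L^1(e^{2q}dq)$, which embeds continuously in $\Y$.

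By the Hahn--Banach theorem, it is enough to show that a function $\phi$ with $\abs{\phi(q)}\le e^{2q}$ that annihilates $V$ is a multiple of $q$. The space $V$ is invariant under dilations. After mollifying on the multiplicative group, we may thus assume that $\phi$ is smooth on $(0,\infty)$ and bounded near $0$.

Take linearly independent $x_1,\dots,x_r\in\R^N\subset\R^{2N}$. Let $\rho_a$ be the fourth derivative, in the direction $e_{N+a}$, of a bump function shrinking to $x_a$. This measure is flat. Replacing each $x_a$ by $x_a+t_ae_{N+a}$ adds $\sum_ap_{\pi(a)}t_a^2$ to $q(\mathcal P,\pi)$. In the limit we obtain
\begin{equation}\label{eq:DS}
\sum_{\mathcal P,\pi}(-1)^{\abs{\mathcal P}-1}(\abs{\mathcal P}-1)!\,\Big(\prod_ap_{\pi(a)}^2\Big)\,\phi^{(2r)}\big(q(\mathcal P,\pi)\big)=0 .
\end{equation}

Let $r=N$, and let $G$ be the Gram matrix of the $x_a$. It is an arbitrary positive definite matrix. We have $q(\mathcal P,\pi)=\inprod{G,M}$, where $M_{ab}=P_{\pi(a)\pi(b)}$ if $a$ and $b$ lie in the same block, and $M_{ab}=0$ otherwise. Since $P$ is irreducible, $M$ can be proportional to $P$ only if $\mathcal P$ has one block. In that case the traces agree, so $M=P$. Such terms exist, and their coefficients in \eqref{eq:DS} are positive.

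For each of the other matrices $M$, differentiate \eqref{eq:DS} with respect to $G$ in a symmetric direction $H$ with $\inprod{H,M}=0$ and $\inprod{H,P}=1$. Only the terms with $M=P$ survive. Hence some derivative of $\phi$ vanishes identically, and $\phi$ is a polynomial.

For $r=1$, equation \eqref{eq:DS} reads $\sum_ip_i^2\phi''(p_iq)=0$. This forces $\phi(q)=a_0+a_1q$. Testing against $\Lambda_1(\rho)$ for a flat $\rho$ of nonzero mass gives $a_0=0$.
\end{proof}

We can now drop the flatness requirement.

\begin{lemma}\label{lem:good}
Let $\rho_q$ be probability measures on a fixed compact set that depend weakly continuously on $q$. Let $x_2,\dots,x_r$ be fixed points. Then the kernel $q\mapsto\int\lambda(x,x_2,\dots,x_r)\,d\rho_q(x)$ is good.
\end{lemma}

\begin{proof}
Make $\rho_q,\delta_{x_2},\dots,\delta_{x_r}$ flat by subtracting combinations of fixed smooth, compactly supported densities, with their moments of orders one and two as coefficients. The resulting kernel is good by Lemma \ref{lem:attain}.

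It differs from the original kernel by terms in which some variable $x_a$ has a smooth density. As a function of that variable, $q(\mathcal P,\pi)$ has the form $p_{\pi(a)}\norm{x_a-z}^2+o$, where $z$ and $o$ depend continuously on the other variables. The image of a smooth density under this map is absolutely continuous, and it depends continuously in $L^1$ on $(z,o)$. So Lemma \ref{lem:ac} applies to the difference.
\end{proof}

\begin{lemma}\label{lem:away}
The kernel $q\mapsto\delta_q$ is good on every compact interval in $(0,\infty)$.
\end{lemma}

\begin{proof}
Relabel so that $p_1$ is the smallest diagonal entry and $P_{1a}\ne0$ exactly for $a\le r$. Fix $c>0$, and put $x_a=ce_a\in\R^{N+1}$ for $2\le a\le r$. Consider a term of \eqref{eq:cumulant}. Let $i=\pi(1)$, and let $J$ be the block containing $1$. Then
\[
q(\mathcal P,\pi)=p_i\norm{x_1-z}^2+c^2o,\qquad z=-\frac c{p_i}\sum_{a\in J\setminus\{1\}}P_{i\pi(a)}e_a,
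\]
where $o\ge0$ does not depend on $c$. Since $\sum_jP_{ij}^2=p_i$, we have $\norm z^2\le c^2(1/p_i-1)$.

Let $z_*$ be the center that belongs to the term with one block and $\pi(a)=a$. It satisfies $\norm{z_*}^2=c^2(1/p_1-1)$. A term with $z=z_*$ must have $J=[r]$ and $p_i\le p_1$. So it has coefficient $1$, and $p_i=p_1$. Let $o_1,\dots,o_t$ be the values of $o$ for these terms.

Apply Lemma \ref{lem:good} with $\rho_q$ uniform on the sphere $p_1\norm{x-z_*}^2=q$. The terms with $z\ne z_*$ give densities that depend continuously in $L^1$ on $q>0$. Lemma \ref{lem:ac} removes them. We conclude that, for every $c>0$, the kernel
\[
q\mapsto\delta_q*(y_1+\dots+y_t),\qquad y_b=\delta_{c^2o_b},
\]
is good on every compact interval in $(0,\infty)$.

Replacing $c$ by $c\sqrt l$ gives the same conclusion for each convolution power sum $y_1^{*l}+\dots+y_t^{*l}$. Shifting the interval shows that we may also convolve with any point mass on $[0,\infty)$. Newton's identity expresses $y_1*\dots*y_t$ as a linear combination of these power sums convolved with elementary symmetric polynomials in the $y_b$. Hence $q\mapsto\delta_{q+c^2(o_1+\dots+o_t)}$ is good on every compact interval in $(0,\infty)$. Since $c$ can be arbitrarily small, the lemma follows.
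\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:low}]
It remains to reach $q=0$. Take $r=N$ and $x_a=(I-P)e_a\in\R^N\subset\R^{N+1}$. Apply Lemma \ref{lem:good} on $[0,j_0]$, with $\rho_q$ the point mass at $x_1+\sqrt{q/p_1}\,e_{N+1}$. Each term of \eqref{eq:cumulant} is an atom at $o+(p_{\pi(1)}/p_1)q$, where $o\geq0$ is the value of $q(\mathcal P,\pi)$ at $x_1,\dots,x_N$. The terms with $o>0$ are good by Lemma \ref{lem:away}.

Suppose that $o=0$, and let $J$ be a block of $\mathcal P$. Then $\sum_{a\in J}\inprod{z,v_{\pi(a)}}e_a\in L$ for every $z\in\R^k$. These vectors vanish outside $J$, and they form a space of dimension $k-d([N]\setminus\pi(J))$. If $J$ were a proper subset of $[N]$, then \eqref{eq:spread} would give
\[
d(J)\ge k-d([N]\setminus\pi(J))>k\abs J/N>d(J),
\]
which is impossible. So $\mathcal P$ has one block, and $\pi$ is a permutation that preserves $L$. In particular $p_{\pi(1)}=p_1$.

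Thus every term with $o=0$ equals $\delta_q$, and the identity permutation gives one such term. Therefore $q\mapsto\delta_q$ is good on $[0,j_0]$. Apply this to the family $y=\kappa w|_{[0,j_0)}$.
\end{proof}

\section{Discussion}

By \eqref{eq:product}, a vector made of independent copies of a counterexample is again a counterexample. In high dimensions, an unpaired spread statistic is therefore blind to distributions whose total variation distance from the standard gaussian is arbitrarily close to $1$.

Some restriction on the dimension is necessary in Theorem \ref{thm:main}b). For example, $(X+X')^2/2$ is a gaussian test when $n=1$. To see this, put $F(z)=e^{-z^2/2}\E e^{zX}$. The hypothesis reads $F(z)^2+F(-z)^2=2$. So $F(z)+\ii F(-z)$ is an entire function of finite order without zeros, and it equals $(1+\ii)e^{\ii h(z)}$ for a polynomial $h$ with $h(0)=0$. On the real line $F>0$, so $h$ is real and $\abs h<\pi/4$ there. Hence $h=0$ and $F=1$.

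Our value of $n_0(P)$ is not explicit. In particular, Theorem \ref{thm:main} does not decide the original one-dimensional $\chi^2$-conjecture.

For subgaussian $\tilde X$, Theorem \ref{thm:main}a) implies that some moment of $\norm{\tilde X-\tilde X'}^2$ differs from its gaussian value. The finite sample guarantee \cite[Lemma 5.4]{TV} therefore applies to $(X-X')/\sqrt2$. Its exponent depends on the order of that moment, which our argument does not bound.

\subsection{Conjectures and questions}
We conjecture that the total sample variance fails already in dimension two for every $N\ge3$. We do not know the classification for projections that are neither spread nor paired. There, a paired part of the sample may dominate the terms we use in Section \ref{sec:high}. Finally, our counterexamples for $t\ne-1$ defeat the trace of $\Phi_{X+tX',\alpha}$ for every $\alpha$. Can they be chosen to defeat the whole matrix?

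\appendix

\section{Details for Section \ref{sec:main}}

\begin{lemma}\label{lem:spread}
A spread projection is irreducible and has positive diagonal. The following projections are spread: those of rank one with no zero entries; the irreducible ones with constant diagonal; and almost all projections of a given rank $k<N$.
\end{lemma}

\begin{proof}
If $P$ is block diagonal with blocks $I$ and $I^c$, then $d(I)+d(I^c)=k$, which contradicts \eqref{eq:spread}. A zero diagonal entry would produce such a decomposition.

In the rank one case, $d(I)=0$ for every proper $I$. For almost every $L$, we have $d(I)=\max(0,\abs I-N+k)$, which is less than $k\abs I/N$.

Finally, suppose that the diagonal is constant. The principal submatrix $P_I$ has eigenvalues in $[0,1]$ and trace $k\abs I/N$. Its eigenvalue $1$ has multiplicity $d(I)$. So $d(I)\le k\abs I/N$, with equality only if $P_I^2=P_I$. Since $P_I=P_I^2+P_{I,I^c}P_{I,I^c}^T$, equality would make $P$ reducible.
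\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dot}]
Let $H$ be the multiple of $\sum_i\theta_i^4-3/(n+2)$ that has mean square one on $S^{n-1}$. It is a spherical harmonic of degree four. For small $\epsilon>0$, let $\Theta$ have density $1+\epsilon H$ with respect to the uniform distribution. Put $\nu=n/2$, and let $\theta,\theta'$ be independent and uniform on the sphere. The Funk--Hecke formula gives
\[
\E\inprod{\Theta,\Theta'}^{2j}=m_j\,\E\inprod{\theta,\theta'}^{2j},\qquad
m_j=1+\frac{\epsilon^2j(j-1)}{(j+\nu)(j+\nu+1)}=\frac{(1+\epsilon^2)(j+a)(j+b)}{(j+\nu)(j+\nu+1)} .
\]
Here $a$ and $b$ are positive numbers close to $\nu$ and $\nu+1$, and $(1+\epsilon^2)ab=\nu(\nu+1)$.

Let $X=R\Theta$, where
\[
R^2=\chi^2_{n+4}\cdot\exp\Big(-\frac{g_1^2}{2\nu}-\frac{g_2^2}{2\nu+2}-\frac{g_3^2}{2a}-\frac{g_4^2}{2b}\Big).
\]
Here the $g_i$ are standard normal, and all variables are independent. We have $\E e^{-jg_1^2/2c}=(c/(c+j))^{1/2}$ and
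\[
\E(\chi^2_{n+4})^j=\frac{(j+\nu)(j+\nu+1)}{\nu(\nu+1)}\,\E\norm g^{2j}.
\]
Multiplying these gives $\E R^{2j}=m_j^{-1/2}\,\E\norm g^{2j}$. Hence $\inprod{X,X'}$ and $\inprod{g,g'}$ have the same even moments. Their odd moments vanish. The law of $\inprod{g,g'}$ is determined by its moments, so the two laws agree.

The law of $X$ is invariant under signed permutations of the coordinates, and $\E R^2=n$ because $m_1=1$. So $X$ is centered and isotropic. It is not gaussian, because $\Theta$ is not uniform.
\end{proof}

\section{Details for Section \ref{sec:high}}\label{app:high}

\begin{proof}[Proof of Lemma \ref{lem:sets}]
\emph{An alphabet.} We first find a finite symmetric set $\Gamma\subset\R$ with $0\in\Gamma$, $\abs\Gamma\ge2$ and
\begin{equation}\label{eq:alphabet}
\abs{L\cap\Gamma^N}\ge\abs\Gamma^{k-1/(4N)} .
\end{equation}
Let $G_t\subset\R$ be the additive group generated by the monomials of degree at most $t$ in the coordinates of $v_1,\dots,v_N$. It is free abelian, and its rank $r_t\ge1$ grows at most polynomially in $t$. So there is $t$ with $kr_t/r_{t+1}>k-1/(4N)$.

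Fix bases of $G_t$ and $G_{t+1}$. Let $\Gamma'\subset G_t$ consist of the elements whose coefficients are bounded in absolute value by an integer $M$. Define $\Gamma\subset G_{t+1}$ in the same way, with the bound $C_1M$. If $C_1$ is a large enough integer, independent of $M$, then $z\mapsto(\inprod{z,v_i})_i$ maps $(\Gamma')^k$ injectively into $L\cap\Gamma^N$. Since $\abs{\Gamma'}=(2M+1)^{r_t}$ and $\abs\Gamma=(2C_1M+1)^{r_{t+1}}$, we get \eqref{eq:alphabet} for large $M$.

\emph{Digit expansions.} For a large integer $B$, let
\[
\Gamma_m=\Big\{B^m\sum_{a=0}^{m-1}B^a\gamma_a:\ \gamma_a\in\Gamma\Big\}.
\]
The sets $\Gamma-\Gamma$ and $(I-P)\Gamma^N$ are finite. We choose $B$ so large that in any expansion in powers of $B$ with coefficients from one of these sets, the highest nonzero term is at least twice as large as the sum of the others.

This has three consequences. Digit expansions are unique, so $\abs{\Gamma_m}=\abs\Gamma^m$. A tuple in $\Gamma_m^N$ is resonant exactly when each of its $m$ tuples of digits is resonant. A non-resonant tuple has $Q^\perp\ge cB^{2m}\ge c'j^{1/4}$.

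\emph{Spheres.} Split $\Gamma_m^D\subset\R^D$ into the level sets of the norm. These sets are symmetric. Every squared norm has the form $B^{2m}\sum_{\gamma,\gamma'\in\Gamma}n_{\gamma\gamma'}\gamma\gamma'$, with integers $0\le n_{\gamma\gamma'}\le DB^{2m}$. So there are at most $(2DB^2)^{m\abs\Gamma^2}$ level sets.

Choose level sets $S_1,\dots,S_N$, not necessarily distinct, that maximize the number $Z$ of resonant tuples in their product. Then b) and c) hold. So does a), because $\abs{S_l}\le\abs\Gamma^{mD}$ and $b_l\le CB^{4m}$. By \eqref{eq:alphabet} and the pigeonhole principle,
\[
Z\ge\abs\Gamma^{(k-1/(4N))mD}(2DB^2)^{-Nm\abs\Gamma^2}\ge\abs\Gamma^{(k-1/(2N))mD}
\]
for all $m\ge1$, provided that $D$ is large.

A vector of $L$ that vanishes outside $I$ is determined by a suitable fixed set of $d(I)$ coordinates. By \eqref{eq:spread} and integrality, $d(I)\le(k\abs I-1)/N$. The number of tuples in d) is therefore at most
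\[
\abs\Gamma^{d(I)mD}\le Z^{\abs I/N}\abs\Gamma^{-mD/(2N)} .
\]
This proves d) once $D$ is so large that $\abs\Gamma^{D/(2N)}\ge B^{8A}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:directions}]
Put $M=16N$. For $2^a\le h<2^{a+1}$, choose distinct points $t_h\in[0,1]^{M+1}$ whose first $M$ coordinates are integer multiples of $2^{-a/M}$ and whose last coordinate is $2^{-a/M}$. There are at least $2^a$ such points, so this is possible. Then $\norm{t_h-t_{h'}}\ge ch^{-1/M}$ for all $h'\ne h$.

Let $u_h$ be the vector of all monomials of degree at most $N-1$ evaluated at $t_h$, divided by its norm. This norm lies between $1$ and a constant. Given $h$ and at most $N-1$ other indices $h'$, consider the polynomial
\[
t\mapsto\prod_{h'}\frac{\inprod{t-t_{h'},\,t_h-t_{h'}}}{\norm{t_h-t_{h'}}^2}.
\]
It equals $1$ at $t_h$ and vanishes at each $t_{h'}$. Its coefficients are bounded by $Ch^{(N-1)/M}\le Ch^{1/16}$. Its vector of coefficients, multiplied by the norm used to normalize $u_h$, is the required vector $z$.
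\end{proof}

\end{document}
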